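# The Minimax Dirichlet Prior for Every Sample Size and Alphabet Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayes mixture with a Dirichlet prior predicts by adding a constant to the count of each symbol. For $n$ observations from an alphabet of size $m$, Jääsaari proved that the constant $1/3$ minimizes the worst-case regret when $m>\frac52n+\frac4{n-2}+\frac32$.

We solve the problem for all $n$ and $m$ and over all Dirichlet priors. The minimax prior is unique and symmetric, and its hyperparameter is given by a median formula. It equals $1/3$ if and only if $\sum_{t<n}4t/(m+3t)\le\lfloor n/2\rfloor$, which puts the sharp threshold at $m=(2.1394\ldots)n+O(1)$. We also find exactly when the $1/3$-mixture is optimal in three much larger classes: hyperprior mixtures, rules whose constants vary with time and symbol, and all affine predictors.

Beyond the threshold, $1/3$ is the first of infinitely many constants that are each exactly optimal on an interval of ratios $n/m$. For large $n/m$ we give an asymptotic formula that is uniform in $m$. Finally, the best Dirichlet mixture approaches the unrestricted minimax regret if and only if $\min\{n^3/m^2,\ m/\log n\}\to0$.

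## 1 Introduction

Compressing a sequence and predicting it under logarithmic loss both amount to assigning it a probability. The regret of an assignment is its excess code-length over the best memoryless source in hindsight. The normalized maximum likelihood (NML) distribution has the least worst-case regret [12], but add-constant rules are much simpler to use. These are the Bayes mixtures with Dirichlet priors, and the question is which constant to add.

Laplace added $1$, and Krichevsky and Trofimov [9] added $1/2$. Xie and Barron [16] showed that the latter rule stays a fixed distance from the minimax regret as the sample size $n$ grows. For a fixed alphabet, Watanabe and Roos [15] closed this gap with the constant $\frac12-\frac{\log2}{2\log n}$.

Large alphabets behave differently. Jääsaari [6, Theorem 15] proved that $1/3$ is the best symmetric hyperparameter when $n>2$ and the alphabet size satisfies

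$$m>\frac52n+\frac4{n-2}+\frac32. \tag{1}$$

The same bound appears in the published version by Jääsaari, Leppä-aho, Silander and Roos [7], and we know of no later improvement. Computations in [6] suggest a true threshold between $2.1n$ and $2.2n$. That work also asks for an asymptotic formula for the hyperparameter that takes $m$ into account.

Our contributions are the following.

- We determine the minimax Dirichlet prior for all $n,m\ge2$, allowing asymmetric priors (Theorem 4).
- We replace (1) by a necessary and sufficient condition, under which no hyperprior improves on $1/3$ either (Theorem 6). We locate the threshold to within $O(1/n)$ (Corollary 7).
- We give necessary and sufficient conditions for the $1/3$-mixture to be optimal among time-varying additive rules and among all affine rules (Theorem 8). We also show that no horizonless strategy dominates it on the sample sizes up to $m+1$ (Theorem 9).
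- We find the limit of the optimal hyperparameter at every ratio $n/m$ (Theorem 11), and we answer the question about an $m$-dependent formula (Theorem 12).
- We determine the order of the gap between the best Dirichlet mixture and NML in every regime, with exact constants when $n/m$ is small or large (Theorem 13).

Section 2 fixes notation. Section 3 treats general $n$ and $m$. Section 4 contains the results on the $1/3$-mixture and the asymptotics. Section 5 gives numerical examples, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Mathematical preliminaries

Logarithms are natural and $0^0=1$. We write $(\alpha)_k=\alpha(\alpha+1)\cdots(\alpha+k-1)$, $\psi$ for the digamma function and $\gamma$ for Euler's constant. We will often use

$$u(x)=\frac{(x+1)^{x+1}}{x^x},\qquad u(0)=1,\quad u(1)=4,\quad u(2)=\frac{27}4 .$$

**Lemma 1.** *The function $u$ is increasing and strictly concave on $[0,\infty)$, and $u'$ is convex on $(0,\infty)$. The ratio $u(x)/(x+\frac12)$ increases strictly to $e$.*

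*Proof.* Put $\lambda=\log(1+1/x)$ and $\mu=(x(x+1))^{-1/2}$. The logarithmic mean of $x$ and $x+1$ lies strictly between their geometric and arithmetic means, so $1/(x+\frac12)<\lambda<\mu$. Differentiation gives $u'=u\lambda$, $u''=u(\lambda^2-\mu^2)<0$ and

$$\frac{u'''}{u}=\lambda^3-3\lambda\mu^2+(2x+1)\mu^4\ \ge\ \lambda^3-3\lambda\mu^2+2\mu^3=(\mu-\lambda)^2(\lambda+2\mu)>0 .$$

The ratio has logarithmic derivative $\lambda-1/(x+\frac12)>0$, and it tends to $e$ because $(1+1/x)^x\to e$. □

### 2.2 Regret and normalized maximum likelihood

Throughout, $n,m\ge2$. If symbol $j\in\{1,\dots,m\}$ occurs $n_j$ times in $x^n$, we set

$$\operatorname{regret}(q,x^n)=\log\frac{\prod_j(n_j/n)^{n_j}}{q(x^n)},\qquad W_n(q)=\max_{x^n}\operatorname{regret}(q,x^n).$$

The NML distribution is proportional to $\prod_j(n_j/n)^{n_j}$. Its normalizing constant $C_n^m$ satisfies $\min_qW_n(q)=\log C_n^m$ [12]. We will need the following facts [8, 13]:

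$$C_n^1=1,\qquad C_n^2=\sqrt{\pi n/2}+O(1),\qquad C_n^{k+2}=C_n^{k+1}+\frac nk\,C_n^k\quad(k\ge1). \tag{2}$$

## 3 Mixture codes

### 3.1 Dirichlet mixtures and their worst-case sequences

The prior $\operatorname{Dir}(\alpha_1,\dots,\alpha_m)$ gives $x^n$ the probability $\prod_j(\alpha_j)_{n_j}/(\sum_j\alpha_j)_n$. When all hyperparameters equal $\alpha$, we call the mixture $p_\alpha$ and write $F(\alpha)=W_n(p_\alpha)$. Then

$$\operatorname{regret}(p_\alpha,x^n)=\log(m\alpha)_n-n\log n+\sum_j\varphi_\alpha(n_j),\qquad \varphi_\alpha(k)=\log\frac{k^k}{(\alpha)_k}. \tag{3}$$

The increments of $\varphi_\alpha$ are

$$d_\alpha(k)=\varphi_\alpha(k+1)-\varphi_\alpha(k)=\log\frac{u(k)}{k+\alpha}.$$

The next lemma is due to Watanabe and Roos [15]. We prove it in a strict form that we need later.

**Lemma 2.** *If $1\le a\le b-2$, then replacing the counts $(a,b)$ by one of $(a+1,b-1)$ and $(a-1,b+1)$ strictly increases the regret of $p_\alpha$. Hence the non-zero counts of a worst-case sequence differ by at most one.*

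*Proof.* For $0\le i<j$, the difference $d_\alpha(i)-d_\alpha(j)$ has the sign of $\vartheta(i,j)-\alpha$, where

$$\vartheta(i,j)=\frac{j\,u(i)-i\,u(j)}{u(j)-u(i)}=\frac{(u(i)+u(j))/2}{(u(j)-u(i))/(j-i)}-\frac{i+j}2 .$$

Move $i$ and $j$ apart with their sum fixed. By Lemma 1, the mean $(u(i)+u(j))/2$ strictly decreases. The slope in the denominator is the average of the convex function $u'$ over $[i,j]$, so it does not decrease. Therefore $\vartheta(a-1,b)<\vartheta(a,b-1)$.

If neither replacement increased the regret, we would have $d_\alpha(a)\le d_\alpha(b-1)$ and $d_\alpha(b)\le d_\alpha(a-1)$. This means $\vartheta(a,b-1)\le\alpha\le\vartheta(a-1,b)$, a contradiction. □

Extend $\varphi_\alpha$ linearly between consecutive integers. For $x\ge1$ define

$$g_\alpha(x)=\frac{\varphi_\alpha(x)}x,\qquad H_\alpha(x)=-\frac{\partial}{\partial\alpha}g_\alpha(x).$$

At an integer $k$, these are the averages of $d_\alpha(i)$ and of $1/(\alpha+i)$ over $0\le i<k$. Between consecutive integers both are affine in $1/x$. In particular, $H_\alpha$ is strictly decreasing.

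Let $L=\min\{n,m\}$. By Lemma 2, $F=\max_{1\le l\le L}R_l$, where

$$R_l(\alpha)=\log(m\alpha)_n-n\log n+n\,g_\alpha(n/l)$$

is the regret of a sequence that cycles through $l$ symbols. Its derivative is

$$R_l'(\alpha)=\sum_{t=0}^{n-1}\frac1{\alpha+t/m}-nH_\alpha(n/l)=\sum_{t=0}^{n-1}\left(\frac1{\alpha+t/m}-\frac1{\alpha+\lfloor t/l\rfloor}\right). \tag{4}$$

It follows that $R_1'>R_2'>\dots>R_L'$ and $R_1'>0>R_L'$.

### 3.2 The optimal hyperparameter

In [6], the worst-case sequence and the optimal hyperparameter are found by nested numerical searches. We show that the curves $R_l$ cross in a fixed order, which leads to a formula.

**Lemma 3.**

1. *There are numbers $\frac13=a_1<a_2<\dots<\frac12$ such that $g_\alpha(k+1)-g_\alpha(k)$ has the sign of $\alpha-a_k$.*
2. *There are numbers $\beta_1\ge\dots\ge\beta_{L-1}$ such that $R_l(\alpha)-R_{l+1}(\alpha)$ has the sign of $\alpha-\beta_l$. They satisfy $a_{\lfloor n/(l+1)\rfloor}\le\beta_l\le a_{\lceil n/l\rceil-1}$.*

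*Proof.* Since $H_\alpha$ is strictly decreasing, $g_\alpha(y)-g_\alpha(x)$ is strictly increasing in $\alpha$ whenever $y>x$.

As $\alpha\to0$ we have $g_\alpha(k)=\frac1k\log\frac1\alpha+O(1)$, so $g_\alpha(k+1)-g_\alpha(k)\to-\infty$. At $\alpha=\frac12$ this difference is positive, because $d_{1/2}$ is strictly increasing by Lemma 1. This gives $a_k\in(0,\frac12)$. The equation for $a_1$ is $1/\alpha=4/(1+\alpha)$, so $a_1=\frac13$.

Let $\alpha=a_k$. Then $d_\alpha(k)=g_\alpha(k)=g_\alpha(k+1)$, so $d_\alpha(i)\ge d_\alpha(k)$ for some $i<k$. The strictly concave function $u(x)-e^{d_\alpha(k)}(x+\alpha)$ is non-negative at $i$ and zero at $k$. It is therefore negative at $k+1$. Thus $d_\alpha(k+1)<g_\alpha(k+1)$, which gives $g_\alpha(k+2)<g_\alpha(k+1)$ and $a_k<a_{k+1}$.

For the second part, $R_l-R_{l+1}=n\,(g_\alpha(n/l)-g_\alpha(n/(l+1)))$ is strictly increasing in $\alpha$. On the interval $[n/(l+1),n/l]$, the function $g_\alpha$ is strictly decreasing if $\alpha<a_{\lfloor n/(l+1)\rfloor}$ and strictly increasing if $\alpha>a_{\lceil n/l\rceil-1}$. This gives $\beta_l$ and its bounds. The bounds imply $\beta_{l+1}\le\beta_l$, since $\lceil x\rceil-1\le\lfloor x\rfloor$. □

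Following [6], we use a theorem of Levin and Reeds [10]: for a fixed sequence there is a $\tau\in[0,\infty]$ such that $\alpha\mapsto p_\alpha(x^n)$ is strictly increasing on $(0,\tau)$ and strictly decreasing on $(\tau,\infty)$. Let $\tau_l$ be this value for the sequence defining $R_l$. By (4),

$$0=\tau_1\le\tau_2\le\dots\le\tau_L=\infty .$$

**Theorem 4.** *Among all Dirichlet priors, the worst-case regret is minimized only by $\operatorname{Dir}(\alpha^*,\dots,\alpha^*)$, where*

$$\alpha^*=\operatorname{median}(\beta_1,\dots,\beta_{L-1},\tau_1,\dots,\tau_L).$$

*Moreover, $\frac13\le\beta_{L-1}\le\alpha^*\le\beta_1<\frac12$. The function $F$ is strictly decreasing on $(0,\alpha^*]$ and strictly increasing on $[\alpha^*,\infty)$.*

*Proof.* Take $\alpha$ different from the $2L-1$ listed numbers, and suppose that exactly $b$ of the $\beta_l$ exceed it. By Lemma 3, $F=R_{b+1}$ near $\alpha$. Hence $F$ is strictly increasing near $\alpha$ if $\tau_{b+1}<\alpha$, and strictly decreasing otherwise.

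The inequality $\tau_{b+1}<\alpha$ says that at most $L-b-1$ of the $\tau_l$ exceed $\alpha$. Equivalently, at most $L-1$ of all the listed numbers do, that is, $\alpha>\alpha^*$. Since $F$ is continuous, the monotonicity claim follows. The bounds on $\alpha^*$ follow from $\tau_1=0$, $\tau_L=\infty$ and Lemma 3.

Now let $(\alpha_1,\dots,\alpha_m)$ be non-constant with mean $\alpha$, and let $x^n$ be a worst-case sequence for $p_\alpha$. Average the regret of the asymmetric mixture over all relabelings of the symbols of $x^n$. The result is (3) with each term $-\log(\alpha)_{n_j}$ replaced by $-\frac1m\sum_i\log(\alpha_i)_{n_j}$. For $k\ge1$ the function $\alpha\mapsto-\log(\alpha)_k$ is strictly convex, so the average exceeds $F(\alpha)$. □

## 4 Large alphabet coding

### 4.1 Related work

Szpankowski and Weinberger [14] obtained precise asymptotics of $\log C_n^m$ for growing alphabets. Yang and Barron [17] approximated NML by making the counts independent and tilting them, and Bondaschi and Gastpar [1] interpolated between a Bayes mixture and NML. Hutter [5] lets the total mass of the Dirichlet prior depend on the data. Feder et al. [3] study priors built from products of uniform Dirichlet vectors, with sharp results for the expected regret on Zipf sources. These works do not identify the Dirichlet prior with the least worst-case regret. For that problem the closest results are [6, 7, 15].

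### 4.2 The exact range of the 1/3-mixture

Call a sequence *sparse* if no symbol occurs in it more than twice. Our starting point is the following observation, made in [6, Lemma 11] for $n\le m$.

**Lemma 5.** *If $n\le2m$, the worst-case sequences of $p_{1/3}$ are exactly the sparse ones, and*

$$F(\tfrac13)=\sum_{t=0}^{n-1}\log(m+3t)-n\log n .$$

*Proof.* By Lemma 3, $\varphi_{1/3}(k)\le k\log3$, with equality exactly when $k\le2$. Sparse sequences exist when $n\le 2m$, so the claim follows from (3). □

Define

$$\rho_t=\frac{4t}{m+3t},\qquad S_s=\sum_{t=0}^{s-1}\rho_t .$$

To prove that $p_{1/3}$ is optimal in a class, we construct a random sparse sequence on which no competitor gains on average.

**Theorem 6.** *The following statements are equivalent, and they imply $n\le m$.*

- *(a) $S_n\le\lfloor n/2\rfloor$.*
- *(b) $\operatorname{Dir}(\frac13,\dots,\frac13)$ is the minimax Dirichlet prior.*
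- *(c) $p_{1/3}$ minimizes $W_n$ among all mixtures $\int p_\alpha\,\pi(d\alpha)$, where $\pi$ is any probability measure on $(0,\infty)$.*

*Proof.* Put $z=(1+\alpha)/(4\alpha)$. The predictions of $p_\alpha$ for an unseen symbol and for a symbol seen once are $\alpha/(t+m\alpha)$ and $(1+\alpha)/(t+m\alpha)$. Dividing them by the predictions of $p_{1/3}$ gives $1/(1+\rho_t(z-1))$ and $z/(1+\rho_t(z-1))$. So if $x^n$ is sparse and $J$ symbols occur twice in it, then

$$\frac{p_\alpha(x^n)}{p_{1/3}(x^n)}=\frac{z^J}{\prod_{t=0}^{n-1}(1+\rho_t(z-1))}. \tag{5}$$

*(a) implies $n\le m$.* Suppose $m\le n-1$. Then $n\ge3$ and $\rho_{n-1}\ge1$. Since $\rho_t$ is strictly concave in $t$, we get $S_n>\sum_{t<n}t/(n-1)=n/2$.

*(a) implies (c).* Let $J$ be a random variable with values in $\{\lfloor S_n\rfloor,\lceil S_n\rceil\}$ and mean $S_n$. Since $J\le\lfloor n/2\rfloor$ and $n\le m$, we can choose a sparse sequence $X$ in which exactly $J$ symbols occur twice.

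Let $T$ be a sum of independent Bernoulli variables with means $\rho_0,\dots,\rho_{n-1}$, which lie in $[0,1]$. We compare $J$ and $T$ by a classical convexity argument (cf. [4]). The affine function that agrees with $j\mapsto z^j$ at $\lfloor S_n\rfloor$ and $\lfloor S_n\rfloor+1$ is at most $z^j$ at every integer $j$. As $\mathbb EJ=\mathbb ET$, it follows that

$$\mathbb Ez^J\le\mathbb Ez^T=\prod_{t=0}^{n-1}(1+\rho_t(z-1)).$$

By (5), $\mathbb E[p_\alpha(X)/p_{1/3}(X)]\le1$ for every $\alpha$. The same inequality then holds for any mixture $q$ of the $p_\alpha$. Hence $q(x^n)\le p_{1/3}(x^n)$ for some sparse $x^n$, and Lemma 5 gives $W_n(q)\ge F(\frac13)$.

*(c) implies (b).* This follows from Theorem 4.

*(b) implies (a).* If $n>2m$, then $\alpha^*\ge\beta_{m-1}\ge a_2>\frac13$. So $n\le2m$. Suppose that (a) fails. The logarithmic derivative of (5) at $z=1$ is $J-S_n$, which is then negative for every sparse sequence. A small increase of $\alpha$ from $\frac13$ thus lowers the regret of all sparse sequences. By Lemma 5 and continuity, the finitely many other sequences keep their regret below $F(\frac13)$. This contradicts (b). □

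The sum $S_n$ is strictly decreasing in $m$. Condition (a) therefore reads $m\ge m_n$, where $m_n$ is the positive real solution of $S_n=\lfloor n/2\rfloor$.

**Corollary 7.** *Let $c=2.13942\ldots$ solve $c\log(1+3/c)=15/8$. Then*

$$m_n=cn+O(1/n)+\begin{cases}-\dfrac{4c}{5-c}\approx-2.992,& n\text{ even},\\[2mm] \dfrac{c(c-1)}{5-c}\approx0.852,& n\text{ odd}.\end{cases}$$

*For every $n$, condition (a) holds for all integers $m\ge cn+1$.*

*Proof.* Let

$$I(y)=\int_0^1\frac{4x}{y+3x}\,dx=\frac43-\frac{4y}9\log\Big(1+\frac3y\Big).$$

Then $I(c)=\frac12$ and $I'(c)=-\frac{5-c}{2c(c+3)}$. Put $y=m/n$. The integrand is concave in $x$, so the trapezoidal rule gives $S_n\le nI(y)-2/(y+3)$. The error is $O(1/n)$, uniformly for $y$ near $c$. For $m=cn+h$ with $h$ bounded, we obtain

$$S_n=\frac n2+hI'(c)-\frac2{c+3}+O(1/n).$$

Solving $S_n=\lfloor n/2\rfloor$ for $h$ gives the expansion.

For $y\ge c$ we have $I''(y)\le\max_{x\ge0}8x/(y+3x)^3=32/(81y^2)<0.09$. At $m=cn+1$ this yields

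$$S_n\le\frac n2+I'(c)+\frac{0.045}n-\frac2{c+3}+\frac2{(c+3)^2n}\le\frac n2-0.519+\frac{0.121}n .$$

This proves (a) for even $n$ and for $n\ge7$. The remaining cases follow from $S_3<0.94$ at $m=8$ and $S_5<1.95$ at $m=12$. □

### 4.3 Optimality in larger classes of predictors

Let $N_j$ be the count of $j$ in $x^t$. An *additive rule* predicts

$$q(j\mid x^t)=\frac{N_j+\alpha_{t,j}}{t+\sum_i\alpha_{t,i}},$$

where the constants $\alpha_{t,j}>0$ are arbitrary and may depend on $n$ and $m$. More generally, an *affine rule* is any system of conditional probabilities of the form

$$q(j\mid x^t)=b_t(j)+\sum_{s=1}^tw_{s,t}(x_s,j)$$

with real coefficients. Such a rule can, for example, discount old observations or share counts between symbols.

We use Edmonds' description of the matching polytope [2]. Non-negative weights on the edges of a graph are the edge probabilities of a random matching if and only if two conditions hold: the total weight at each vertex is at most $1$, and the total weight inside each vertex set of odd size $s$ is at most $(s-1)/2$.

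**Theorem 8.**

1. *The mixture $p_{1/3}$ minimizes $W_n$ among additive rules if and only if $S_s\le\lfloor s/2\rfloor$ for all $s\le n$. This holds when $m\ge cn+1$.*
2. *It minimizes $W_n$ among affine rules if and only if, in addition, $\sum_{t=1}^{n-1}4/(m+3t)\le1$. This extra condition holds when $m\ge c'n$, where $c'=3/(e^{3/4}-1)=2.6857\ldots$.*

*Neither $c$ nor $c'$ can be lowered.*

*Proof.* By Theorem 6, both sides of each equivalence imply $n\le m$, so we assume this.

The worst-case regret is convex in the conditional probabilities and invariant under relabeling the alphabet. Averaging the conditional probabilities of a rule over all relabelings therefore does not increase it. The averaged rule has the form

$$q(j\mid x^t)=p_{1/3}(j\mid x^t)+\frac1{m+3t}\sum_{s=1}^tv_{s,t}\Big(\mathbf 1[x_s=j]-\frac1m\Big).$$

If the original rule is additive, then $v_{s,t}$ does not depend on $s$. Conversely, every sufficiently small array $v$ defines an affine rule, which is additive if $v_{s,t}$ does not depend on $s$.

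For a sparse $x^n$, put $y_{s,t}=\mathbf 1[x_s=x_{t+1}]$ and $\xi_t=\sum_{s\le t}y_{s,t}\in\{0,1\}$. Since $p_{1/3}(x_{t+1}\mid x^t)=4^{\xi_t}/(m+3t)$, we have

$$\frac{q(x_{t+1}\mid x^t)}{p_{1/3}(x_{t+1}\mid x^t)}=1+\sum_{s=1}^tv_{s,t}D_{s,t},\qquad D_{s,t}=\frac{y_{s,t}}4-\frac1m\Big(1-\frac34\xi_t\Big).$$

Hence $\log(q(x^n)/p_{1/3}(x^n))\le\langle v,D(x^n)\rangle$, with equality to first order in $v$.

If some random sparse sequence $X$ has $\mathbb ED(X)=0$, then for each $v$ some sparse sequence has $q\le p_{1/3}$, and $p_{1/3}$ is optimal by Lemma 5. If there is no such $X$, a separating hyperplane gives a $v$ with $\langle v,D(x^n)\rangle>0$ for all sparse $x^n$. A small multiple of this $v$ lowers the worst-case regret. For additive rules the same argument applies with $D$ replaced by $(\sum_sD_{s,t})_t$.

Solving these linear equations, we find that $p_{1/3}$ is optimal exactly when there is a random sparse sequence with

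$$\mathbb E\xi_t=\rho_t\quad\text{(additive rules)},\qquad\qquad \mathbb Ey_{s,t}=\frac4{m+3t}\quad\text{(affine rules)}$$

for all indices. The pairs of equal symbols in a sparse sequence form a matching of the positions $1,\dots,n$. Since $n\le m$, every matching occurs.

*Additive rules.* A vector $\xi\in\{0,1\}^n$ comes from a matching if and only if $\xi_0+\dots+\xi_{s-1}\le\lfloor s/2\rfloor$ for all $s\le n$. Indeed, these inequalities say that each repeat has an unmatched earlier position available. Taking expectations proves necessity. For sufficiency we use systematic sampling [11]. Let $U$ be uniform on $[0,1)$ and set $\xi_t=\lfloor S_{t+1}+U\rfloor-\lfloor S_t+U\rfloor$. Then $\xi_t\in\{0,1\}$ and $\mathbb E\xi_t=\rho_t$, and the partial sums are $\lfloor S_s+U\rfloor\le\lfloor s/2\rfloor$.

*Affine rules.* Apply Edmonds' theorem to the complete graph on the positions, with weight $4/(m+3t)$ on the edge $\{s,t+1\}$ for $s\le t$. The weight decreases with the larger endpoint. So the heaviest vertex is $1$, with weight $\sum_{t=1}^{n-1}4/(m+3t)$, and the heaviest set of size $s$ is $\{1,\dots,s\}$, with weight $S_s$. The conditions for even $s$ are necessary by the first part. This proves the second equivalence.

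The claims about $c$ follow from Corollary 7. The weight at vertex $1$ is at most $\frac43\log(1+3n/m)$ and differs from it by $O(1/m)$, which gives the claims about $c'$. □

The rule $p_{1/3}$ is horizonless: its predictions do not depend on $n$. Among horizonless strategies it has an optimality property that needs no restriction on the form of the competitor.

**Theorem 9.** *Let $2\le N\le m+1$, and let $q$ be any horizonless strategy. If $W_t(q)\le W_t(p_{1/3})$ for all $2\le t\le N$, then equality holds for all these $t$.*

*Proof.* Stop reading a sequence at its first repeated symbol or at time $N$, whichever comes first. Every stopped sequence is sparse, so Lemma 5 and the hypothesis give $q\ge p_{1/3}$ on it. The stopped sequences have total probability one under both strategies. Hence $q=p_{1/3}$ on all of them. They include sequences of every length $2,\dots,N$, which proves the claim. □

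### 4.4 Asymptotic properties of the optimal hyperparameter

For $r\ge0$ let

$$K(\alpha,r)=\int_0^1\frac{dx}{\alpha+rx},$$

which equals $\frac1r\log(1+r/\alpha)$ when $r>0$. It decreases strictly from $1/\alpha$ to $0$ as $r$ grows. Define $r_k(\alpha)$ by $K(\alpha,r_k(\alpha))=H_\alpha(k)$. These functions are continuous and $0=r_1<r_2<\cdots$. Also $r_k(\alpha)<k$, because $H_\alpha(k)>K(\alpha,k)$.

If $n\to\infty$, $n/m\to r$ and $n/l\to k$, then (4) gives

$$\frac1nR_l'(\alpha)\to K(\alpha,r)-H_\alpha(k), \tag{6}$$

and this limit has the sign of $r_k(\alpha)-r$.

**Lemma 10.** *For $k\ge2$, the function $r_k$ is strictly increasing. Moreover, $r_k(a_k)\to\infty$ as $k\to\infty$.*

*Proof.* Suppose $\alpha<\alpha'$ and $r_k(\alpha)>r>r_k(\alpha')$. Take $n=kl$ and $m=\lceil n/r\rceil\ge l$. For large $l$, (6) gives $R_l'(\alpha)>0>R_l'(\alpha')$, contradicting the theorem of Levin and Reeds. So $r_k$ is non-decreasing. It is not constant on any interval, since $H_\alpha(k)$ is rational in $\alpha$ and $\log(1+r/\alpha)$ is not. Finally, $K(\frac12,r_k(a_k))\le H_{1/3}(k)\to0$. □

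We can therefore define a continuous non-decreasing function $A$ on $[0,\infty)$ by

$$A(r)=\begin{cases}a_k,& r_k(a_k)\le r\le r_{k+1}(a_k),\quad k\ge1,\\ r_k^{-1}(r),& r_k(a_{k-1})\le r\le r_k(a_k),\quad k\ge2.\end{cases}$$

Its graph consists of infinitely many plateaus joined by increasing arcs. The first plateau is $[0,1/c]$.

**Theorem 11.** *If $n\to\infty$ and $n/m\to r\in[0,\infty)$, then $\alpha^*\to A(r)$. If $r_k(a_k)<r<r_{k+1}(a_k)$, then $\alpha^*=a_k$ exactly for all sufficiently large $n$.*

*Proof.* Call $l$ *active* at $\alpha$ if $R_l(\alpha)=F(\alpha)$. By Theorem 4, an active $l$ with $R_l'(\alpha)>0$ shows that $\alpha^*\le\alpha$. An active $l$ with $R_l'(\alpha)<0$ shows that $\alpha^*\ge\alpha$.

Fix $k\ge2$ and $\alpha\in(a_{k-1},a_k)$. Then $\alpha-A(r)$ has the sign of $r_k(\alpha)-r$. By Lemma 3, $g_\alpha$ increases strictly up to $k$ and decreases strictly afterwards.

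If $r\le k$, the active $l$ therefore satisfy $n/l\to k$, and (6) applies. If $r>k$, then $\alpha<A(r)$, the index $L$ is eventually active, and $R_L'<0$. In either case we eventually have $\alpha^*\le\alpha$ if $\alpha>A(r)$, and $\alpha^*\ge\alpha$ if $\alpha<A(r)$. Such $\alpha$ are dense in $[\frac13,\sup_ka_k)$, and $\alpha^*\ge\frac13$. Hence $\alpha^*\to A(r)$.

Now let $\alpha=a_k$ and $r_k(a_k)<r<r_{k+1}(a_k)$, so that $r<k+1$. Every $l\le L$ with $k\le n/l\le k+1$ is active. The smallest such $l$ has $n/l\to k+1$, so its derivative is eventually positive by (6). The largest is $\min\{L,\lfloor n/k\rfloor\}$. Its derivative is eventually negative, by $R_L'<0$ or by (6). Thus $\alpha^*=a_k$. □

We next let the ratio $n/m$ grow, and write $\Lambda=\log(n/m)$.

**Theorem 12.** *As $n/m\to\infty$, uniformly in $m\ge2$,*

$$\alpha^*=\frac12-\frac{\log2}{2\log\big(4e^\gamma\,n\,(m-1)^{m-1}/m^m\big)}+O(\Lambda^{-3}).$$

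*Proof.* Let $\alpha\in[\frac13,\frac12]$ and $\delta=\frac12-\alpha$. Since $\psi(\frac12)=-\log(4e^\gamma)$,

$$\kappa(\alpha):=\log\frac{\sqrt{2\pi}}{\Gamma(\alpha)}=\frac{\log2}2-\delta\log(4e^\gamma)+O(\delta^2).$$

Stirling's formula and the expression for $d_\alpha$ give, uniformly for $x\ge1$,

$$\varphi_\alpha(x)=x+\delta\log x-\kappa(\alpha)+O(1/x),\qquad \partial_x\varphi_\alpha(x)=1+\delta/x+O(1/x^2), \tag{7}$$

the latter at non-integer $x$. So the derivative of $s\mapsto s\,\varphi_\alpha(n/s)$ is $\delta(\log(n/s)-1)-\kappa(\alpha)+O(s/n)$.

Put $\Lambda_l=\log(4e^\gamma n/u(l))$ for $1\le l<m$. Lemma 1 shows that $\Lambda_l\ge\Lambda$ and $\Lambda_{m-1}=\Lambda+O(1)$. Integrating the derivative over $[l,l+1]$ gives

$$R_{l+1}(\alpha)-R_l(\alpha)=\delta\Lambda_l-\frac{\log2}2+O(\delta^2+m/n). \tag{8}$$

The left side vanishes at $\alpha=\beta_l$. This gives first $\frac12-\beta_l=O(1/\Lambda)$ and then

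$$\beta_l=\frac12-\frac{\log2}{2\Lambda_l}+O(\Lambda^{-3}). \tag{9}$$

It remains to show that only $l$ close to $m$ matter. We have $xH_\alpha(x)\le4+\log x$ at integers, and hence for all $x\ge1$ by concavity of the logarithm. The first sum in (4) is at least $m\Lambda$, by comparison with an integral. Using $l\log(m/l)\le m-l$, we get

$$R_l'(\alpha)\ge m\Lambda-l\Big(4+\Lambda+\log\frac ml\Big)\ge(m-l)(\Lambda-1)-4l .$$

Put $\varepsilon=4/(\Lambda-1)$ and $l_0=\lfloor(1-\varepsilon)m\rfloor$. For large $\Lambda$ we have $1\le l_0\le m-1$, and $R_l'>0$ on $[\frac13,\frac12]$ for all $l\le l_0$. Only these $l$ can be active when $\alpha>\beta_{l_0}$. Therefore

$$\beta_{m-1}\le\alpha^*\le\beta_{l_0}.$$

Finally, $l_0\ge(1-2\varepsilon)(m-1)$ and $(\log u)'(x)\le1/x$. Hence

$$\Lambda_l=\Lambda_{m-1}+O(1/\Lambda)\qquad(l_0\le l<m). \tag{10}$$

By (9) and (10), both bounds on $\alpha^*$ have the stated expansion. □

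### 4.5 Distance from the NML regret

Let $\Delta=F(\alpha^*)-\log C_n^m$ be the excess regret of the best Dirichlet mixture. For $n=o(m)$, the expansions in [6, Theorem 16] and [14] agree up to their error terms. We now determine the size of $\Delta$ in all regimes.

**Theorem 13.**

1. *Uniformly for $m\ge4n$, we have $\Delta=\binom n3m^{-2}\,(1+O(n/m))$.*
2. *If $m\to\infty$ and $n/m$ stays in a compact subset of $(0,\infty)$, then $\Delta=\Theta(m)$.*
3. *As $n/m\to\infty$, uniformly in $m\ge2$,*
$$\Delta=\frac{B_m\log2}2\cdot\frac m\Lambda+O\Big(\frac m{\Lambda^2}\Big),$$
*where $B_m=\psi(\frac m2)-\psi(\frac12)-\log m\in[\log2,\ \gamma+\log2)$.*

*Consequently, along any sequence with $n\ge3$ and $n+m\to\infty$, we have $\Delta\to0$ if and only if $\min\{n^3/m^2,\ m/\log n\}\to0$.*

*Proof of 1.* Here $\alpha^*=\frac13$. Let $Z_t=\sum_{x^t}\prod_jn_j^{n_j}=t^tC_t^m$, with $Z_0=1$, and let $\mathbb E_t$ denote expectation under NML at length $t$. Put $\omega(k)=1+3k-u(k)$. At non-negative integers, $\omega(k)\ge0$ by concavity, and $\omega(k)=\frac14\binom k2+O(\binom k3)$. Summing over the last symbol gives

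$$\frac{Z_{t+1}}{Z_t}=\mathbb E_t\sum_ju(n_j)=m+3t-\mathbb E_t\sum_j\omega(n_j).$$

By Lemma 5,

$$\Delta=-\sum_{t=0}^{n-1}\log\Big(1-\frac{\mathbb E_t\sum_j\omega(n_j)}{m+3t}\Big). \tag{11}$$

Let $P_2$ and $P_3$ be the probabilities that two, respectively three, given positions hold the same symbol under NML at length $t$. Condition on all positions but one, and let $n_j'$ be their counts. The remaining symbol equals $j$ with probability $u(n_j')/\sum_iu(n_i')$, and the denominator lies in $[m,m+3t]$. Since $4\le u(k)\le1+3k$ for $k\ge1$,

$$\frac4{m+3t}\le P_2\le\frac{4+3tP_2}m,\qquad P_3\le\frac{7P_2+3tP_3}m .$$

So $P_2=\frac4m(1+O(n/m))$ and $P_3=O(m^{-2})$. It follows that $\mathbb E_t\sum_j\omega(n_j)=\binom t2m^{-1}(1+O(n/m))$. Substituting this into (11) proves the claim.

*Proof of 2.* By Lemma 1 and (7), $\varphi_{1/2}(k)-k$ decreases from $0$ to $-\frac12\log2$. Thus the regrets of $p_{1/2}$ on any two sequences differ by at most $\frac m2\log2$. The smallest of them is at most $\log C_n^m$, so $\Delta\le\frac m2\log2$.

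For the lower bound, draw $X$ from $p_{\alpha^*}$. Then

$$e^{-\Delta}=\mathbb E\exp\big(\operatorname{regret}(p_{\alpha^*},X)-F(\alpha^*)\big).$$

By Lemma 2 and compactness of $[\frac13,\frac12]$, any pair of counts $(1,3)$ can be changed so as to raise the regret by at least an absolute constant $\eta>0$. A sequence with $s$ disjoint such pairs therefore has regret at most $F(\alpha^*)-\eta s$.

We make the counts independent, in the spirit of [17]. The counts of $X$ are distributed as $m$ independent negative binomial variables with shape $\alpha^*$ and mean $n/m$, conditioned to have sum $n$. The sum is negative binomial with shape $m\alpha^*$ and mean $n$. By Stirling's formula, the conditioning event has probability $\Theta(m^{-1/2})$.

Before conditioning, each variable takes each of the values $1$ and $3$ with probability at least $2\sigma$, for some constant $\sigma>0$. By Hoeffding's inequality, there are at least $\sigma m$ disjoint pairs $(1,3)$ except with probability at most $2e^{-2\sigma^2m}$. Hence

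$$e^{-\Delta}\le e^{-\eta\sigma m}+O\big(\sqrt m\,e^{-2\sigma^2m}\big),$$

and $\Delta=\Omega(m)$.

*Proof of 3.* Let $M_k=\sqrt\pi\,(n/2)^{(k-1)/2}/\Gamma(k/2)$ and $Y_k=C_n^k/M_k$. Since $M_{k+2}=\frac nkM_k$, (2) gives

$$Y_1=1,\qquad Y_2=1+O(n^{-1/2}),\qquad Y_{k+2}=Y_k+\frac{M_{k+1}}{M_{k+2}}\,Y_{k+1}.$$

The inequality $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$ shows that $M_{k+1}/M_{k+2}\le\sqrt{m/n}$ for $k+2\le m$. Thus $\min\{Y_1,Y_2\}\le Y_m\le\max\{Y_1,Y_2\}(1+\sqrt{m/n})^m$, and

$$\log C_n^m=\log M_m+O\big(m\sqrt{m/n}\big).$$

Take $l_0$ from the proof of Theorem 12. Since $\alpha^*\le\beta_{l_0}$, some $l\ge l_0$ is active at $\alpha^*$. Theorem 12, (8) and (10) give $R_{l+1}(\alpha^*)-R_l(\alpha^*)=O(\Lambda^{-2})$ for $l_0\le l<m$. Hence $F(\alpha^*)=R_m(\alpha^*)+O(m/\Lambda^2)$.

By (7) and Stirling's formula for $\Gamma(n+m\alpha)$,

$$R_m(\alpha)=\log M_m+V(\alpha)-V(\tfrac12)+O(m^2/n),$$

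where $V(\alpha)=m\log\Gamma(\alpha)-\log\Gamma(m\alpha)+m\alpha\log m$. We have $V'(\frac12)=-mB_m$, and $V''=O(m)$ on $[\frac13,\frac12]$. Inserting $\frac12-\alpha^*=\frac{\log2}{2\Lambda}+O(\Lambda^{-2})$ proves the expansion. The bounds on $B_m$ hold because $\psi(x)-\log x$ increases to $0$.

For the final statement, pass to a subsequence on which $n/m$ converges in $[0,\infty]$ and apply the corresponding part. When the limit is infinite, note that $m/\Lambda\to0$ if and only if $m/\log n\to0$. □

## 5 Numerical examples

Table 1 compares the exact condition of Theorem 6 with the earlier bound.

*Table 1: The least alphabet size for which $1/3$ is optimal.*

| $n$ | 3 | 4 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| Least $m$ satisfying (1) | 14 | 14 | 16 | 28 | 252 |
| Exact least $m$ | 8 | 6 | 12 | 19 | 211 |

Table 2 lists the first plateaus of Theorem 11.

*Table 2: The first three plateaus of $A$, with rounded endpoints.*

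| $k$ | $a_k$ | Range of $n/m$ |
|---|---|---|
| 1 | $1/3$ | $[0,\ 0.467]$ |
| 2 | $0.3595$ | $[0.487,\ 1.028]$ |
| 3 | $0.3731$ | $[1.047,\ 1.628]$ |

The equation $g_\alpha(2)=g_\alpha(3)$ reduces to $665\alpha^2+473\alpha-256=0$. So for all sufficiently large $n=m$, the minimax hyperparameter is exactly

$$a_2=\frac{27\sqrt{1241}-473}{1330}.$$

## 6 Discussion

The constant $1/3$ is special because it makes the counts one and two equally costly per observation. The same balance between the counts $k$ and $k+1$ produces every later plateau. When $m\ge cn+1$, nothing is gained in the worst case by using an asymmetric Dirichlet prior, by placing a hyperprior on the symmetric hyperparameter, or by letting the constants vary with time and symbol. These are optimality results within the stated classes. Theorem 13 measures the remaining distance to NML, which is linear in $n$ when $n$ and $m$ are comparable.

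We have not determined the optimal additive and affine rules when the conditions of Theorem 8 fail. We have also not addressed the question in [6] about the expected regret.
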